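# The Best Possible Accuracy of Block Format Inner Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block formats reduce an inner product to one integer dot product and one product of scales. Their error is usually analyzed for a particular rounding rule, which leaves open how much a better rule could gain on the same hardware. We answer this question for normally distributed vectors, allowing the two operands to be encoded by arbitrary and different nonlinear maps. For block size $n$, precision $p$ with $1\ll p\ll n$, and $\alpha=2^{p-1}-1$, the least error variance with real scales is asymptotically $n\sigma^4\ln\min\{n,\alpha^2\}/(3\alpha^2)$. Thus standard Scaled Block Floating Point is optimal, including its constant, up to block size about $4^p$, and none of the 1.53 dB gain of lattice quantization is available. The proof rests on a sharp inequality between a lattice and its dual. With power-of-two scales, lattices do help. An encoder based on $E_8$ lowers the worst-case penalty of these scales from 4 to less than 1.721, and no encoder lowers it below 1.405.

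## I. Introduction

Matrix multiplication accounts for much of the cost of modern neural networks, and accelerators increasingly perform it in block formats [1], [2]. A block consists of $n$ short integers and a common scale. The scale is a power of two in Block Floating Point (BFP) and a real number in Scaled BFP (SBFP).

Soloveychik, Lyubomirsky, Wang and Bhoja [1] studied these formats on normal vectors. They bounded the variance of the SBFP inner product error by approximately $n\sigma^4\ln n/(2\alpha^2)$, where $\alpha$ is the largest mantissa. Their asymptotic BFP bound is larger by a factor that oscillates between 1 and 4. They also took SBFP to be the most accurate block format and made it the benchmark for all others.

The multiplier, however, does not dictate how its inputs are produced. One can search for the scale [3], apply compensating linear maps to the operands [4], [5], or round many coordinates jointly, as lattice quantizers do [6]. In particular, the integer coordinates of a lattice point and of a dual lattice point can be fed directly to an integer multiplier. One might therefore hope to remove the logarithm, or at least to gain the factor $\pi e/6$ (1.53 dB) by which good lattices outperform $\mathbb Z^n$.

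Known lower bounds do not exclude this. Ordentlich and Polyanskiy [7] found the limit for unrestricted decoders, which is about $2n\sigma^44^{-p}$ and has no logarithm. In [8] they estimate the SBFP error by $n\sigma^4\ln n/(3\alpha^2)$ under a uniform noise model. Sao et al. [9] allow all invertible linear maps, but assume independent rounding noise and leave a logarithmic gap when only the inner dimension is transformed. Saab, Zhang and Zhang [10] allow arbitrary rounding of one operand and obtain worst-case volume bounds without the logarithm. Sharp constants are known for quantizers acting entry by entry [11], [12].

We make three contributions. First, we find the least error of any pair of SBFP encoders, with its exact constant. Second, we prove the lattice inequality responsible for that constant. Third, we show that the oscillations of BFP can be greatly reduced but cannot be eliminated. We know of no earlier sharp lower bound for arbitrary encoders on this arithmetic.

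Sections II and III define the encoders and the error. Section IV states the asymptotic results, and Section V states the lattice inequality. Section VI gives the consequences for relative accuracy and block size, and Section VII evaluates the BFP bounds. All proofs are in the Appendix.

## II. Block Quantization

We keep the arithmetic of [1] and leave the conversion rule free. Fix the block size $n$ and the precision $p$, and put $\alpha=2^{p-1}-1$.

**Definition 1 (Encoder).** An encoder is a measurable map assigning to $x\in\mathbb R^n$ a scale $S>0$ and a mantissa vector $M\in\{-\alpha,\dots,\alpha\}^n$. The block inner product of $(S,M)$ and $(S',M')$ is $SS'\langle M,M'\rangle$.

The two operands may use different encoders, and $SM$ need not approximate $x$.

### A. SBFP Quantization

An SBFP encoder may use any positive scale. The *standard* one, studied in [1], takes $S=\|x\|_\infty/\alpha$ and rounds each entry of $x/S$ to the nearest integer.

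### B. BFP Quantization

A BFP encoder must use $S\in2^{\mathbb Z}$. The standard one takes the least such $S$ that is at least $\|x\|_\infty/\alpha$ and rounds in the same way.

## III. Statistical Model

Let $X,X'\sim\mathcal N(0,\sigma^2I_n)$ be independent, with encodings $(S,M)$ and $(S',M')$. We assume that $SM$ and $S'M'$ have finite second moments. The error is
$$\Delta E=\langle X,X'\rangle-SS'\langle M,M'\rangle .$$
Let $V_s$ and $V_b$ be the infima of $\operatorname{var}[\Delta E]$ over pairs of SBFP and BFP encoders, respectively. Randomized encoders do no better, as one sees by conditioning on their randomness.

All limits are taken along an arbitrary sequence with
$$p\to\infty,\qquad p/n\to0. \tag{1}$$
We write
$$L=\ln\min\{n,\alpha^2\},\qquad q=\frac{\sigma\sqrt{2L}}{\alpha},\qquad V_0=\frac{n\sigma^2q^2}{6}=\frac{n\sigma^4L}{3\alpha^2}.$$

## IV. Asymptotic Bounds

### A. SBFP Quantization

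**Proposition 1 (Optimal SBFP Error).** Under (1),
$$V_s=(1+o(1))\,\frac{n\sigma^4}{3\alpha^2}\,\ln\min\{n,\alpha^2\}.$$

*Proof.* See the Appendix.

Entrywise rounding with step about $q$ attains this value, so the substance of the proposition is the lower bound. Its proof has three steps. An accurate encoder must be close to a linear map. The limited range of the mantissas forces the rows of that map to be short, once a low-rank part is removed. Short rows, in turn, rule out any gain from joint rounding.

### B. BFP Quantization

The BFP error depends on the position of $q^2$ between consecutive powers of two. Set
$$\theta_n=2^{\lceil\log_2q^2\rceil}/q^2\in[1,2).$$

**Proposition 2 (Optimal BFP Error).** If (1) holds and $\theta_n\to\theta\in[1,2)$, then
$$\max\Big\{1,\frac{6\theta}{\pi e}\Big\}-o(1)\le\frac{V_b}{V_0}\le\theta\min\Big\{1,\frac{929}{1080}\Big(2\theta-\sqrt{3(\theta^2-1)}\Big)\Big\}+o(1).$$
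The main term on the right never exceeds $929/540$.

*Proof.* See the Appendix.

The construction uses two observations. Only the product of the scales enters the output, so a reciprocal rescaling of the operands, as in [4], reduces the penalty to $\theta<2$. This leaves some mantissa range unused. We spend that range on a non-orthogonal basis and round in the lattice $E_8$. Unlike in [6], the stored $p$-bit integers are multiplied directly, with no decoding.

## V. A Finite-dimensional Bound

The constant in Proposition 1 comes from an inequality valid in every dimension.

**Proposition 3 (Lattice Rounding Bound).** Let $C$ be positive definite and let $U$ be uniform on $[0,1]^n$. Then
$$\mathbb E\min_{z\in\mathbb Z^n}(U-z)^\top C^{-1}(U-z)\ \ge\ \frac1{12}\sum_{i=1}^n\frac1{C_{ii}},$$
with equality when $C$ is diagonal.

*Proof.* See the Appendix.

Equivalently, if the dual of a lattice has a basis $a_1,\dots,a_n$, the mean squared distance to the lattice is at least $\frac1{12}\sum_i\|a_i\|^{-2}$. Each single term is an elementary lower bound, as in the easy direction of the transference theorem for the covering radius [13]. The proposition says that the terms add, whatever the angles between the $a_i$. For unit vectors $a_i$, the usual volume argument with Hadamard's inequality gives only about $n/(2\pi e)$ in place of $n/12$. It loses precisely the 1.53 dB in question.

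## VI. Block Format Performance

### A. Relative Block Format Accuracy

The measure $\rho_{\rm var}$ of [1], called REBAC, divides the error variance of a format by that of standard SBFP. We can now minimize it.

**Corollary 1.** Assume (1) and $\ln n=o(\alpha^2)$. The infimum over all pairs of encoders is
$$\inf\rho_{\rm var}=(1+o(1))\min\Big\{1,\frac{2\ln\alpha}{\ln n}\Big\}.$$

*Proof.* See the Appendix.

### B. Critical Block Size

In this regime, standard SBFP is asymptotically optimal exactly when $n\le4^{(1+o(1))p}$. For larger blocks, the optimal error per entry stops growing with $n$. It is attained by a fixed scale that sacrifices the few largest entries.

## VII. Numerical Values

The table evaluates the bounds of Proposition 2 on $V_b/V_0$, rounded outward.

| $\theta$ | 1 | 1.25 | 1.5 | 1.75 | $\to2$ |
|---|---|---|---|---|---|
| Lower bound | 1 | 1 | 1.053 | 1.229 | 1.405 |
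| Construction | 1 | 1.25 | 1.373 | 1.525 | 1.721 |

The worst-case cost of power-of-two scales is therefore between 1.47 and 2.36 dB, against 6.02 dB in the asymptotic bounds of [1]. This cost concerns pure BFP arithmetic. The construction for Proposition 1 uses only scales in $q2^{\mathbb Z}$, so one fixed real multiplier at the output removes it.

## VIII. Conclusions

For Gaussian blocks, the logarithm in the SBFP error is imposed by the arithmetic until $n$ reaches about $4^p$. No scale search, change of basis or nonlinear encoding improves the leading constant. For BFP, better encoders remove more than half of the worst-case penalty in decibels, and part of the rest is unavoidable. We have not determined the exact BFP constant for $\theta>1$. Propositions 1 and 2 concern a single block under (1), and make no claim at a fixed small precision.

## IX. Appendix

We divide the data and the scales by $\sigma$. Thus $\sigma=1$, $q^2=2L/\alpha^2$, and the products of admissible BFP scales form the set $\theta_nq^22^{\mathbb Z}$. The Euclidean unit ball is $\mathbb B$, and $\operatorname{vol}(\sqrt n\,\mathbb B)\le(2\pi e)^{n/2}$. We use three published results.

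- **Gaussian concentration** [14]. A $\lambda$-Lipschitz function $D$ of a standard normal vector satisfies $\operatorname{var}[D]\le\lambda^2$ and $\mathbb P[D\le\mathbb ED-t]\le e^{-t^2/2\lambda^2}$ for $t\ge0$.
- **Sudakov–Fernique inequality** [15]. If all increments of one centered Gaussian process have variance at least that of the corresponding increments of another, its expected maximum is at least as large.
- **Restricted invertibility** [16]. For a nonzero $n\times n$ matrix $H$ and $0<\epsilon<1$, there is an index set $J$ with $|J|\ge\lfloor\epsilon^2\|H\|_F^2/\|H\|^2\rfloor$ such that $\|Hu\|\ge(1-\epsilon)\|H\|_F\|u\|/\sqrt n$ for all $u$ supported on $J$.

### A. The Lattice Inequality

**Lemma 1.** Let $f$ be a continuous stationary random function on $\mathbb R$ with values in a fixed interval $[0,c]$. Let $U$ be independent of $f$ and uniform on $[0,1]$. For every $h>0$,
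$$\mathbb E\min_{t\in h(U+\mathbb Z)}[f(t)+t^2]\ \ge\ \mathbb E\min_{t\in\mathbb R}[f(t)+t^2]+\frac{h^2}{12}.$$

*Proof.* Let $g(t)+t^2$ be the convex envelope of $f(t)+t^2$. Then $0\le g\le f$, and the minimum over $\mathbb R$ is unchanged. The function $g$ is stationary, because a translation changes $t^2$ by an affine function. It suffices to treat $g$. Denote the left side for $g$ by $\mu(h)$.

Put $g_k=g(kh)$, $d_k=(g_{k+1}-g_k)/h$, and
$$\psi(x)=\min_k\,[g_k+(x-kh)^2].$$
By stationarity, $\mathbb E\psi(x)$ has period $h$ and average $\mu(h)$. Parabolas $k$ and $k+1$ cross at $x_k=kh+(h+d_k)/2$. The numbers $2x_k$ are successive chord slopes of $g(t)+t^2$, so they are nondecreasing. Hence parabola $k$ is the lowest on $[x_{k-1},x_k]$, and
$$\int_{x_{k-1}}^{x_k}\psi=g_k\Big(h+\frac{d_k-d_{k-1}}2\Big)+\frac{(h+d_k)^3+(h-d_{k-1})^3}{24}.$$
Stationarity gives $\mathbb E[g_k(d_k-d_{k-1})]=-h\,\mathbb Ed_0^2$, and the odd moments in the last fraction cancel. The integral thus has mean $h(\mathbb Eg_0+h^2/12-\mathbb Ed_0^2/4)$. Both $\psi$ and $x_k-kh$ are uniformly bounded, so averaging over $k$ yields
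$$\mu(h)-\frac{h^2}{12}=\mathbb Eg(0)-\frac{\mathbb E(g(h)-g(0))^2}{4h^2}. \tag{2}$$

For an integer $N\ge1$, the triangle inequality in $L^2$ and stationarity give $\|g(h)-g(0)\|_2\le N\|g(h/N)-g(0)\|_2$. By (2),
$$\mu(h)-\frac{h^2}{12}\ge\mu(h/N)-\frac{h^2}{12N^2}\ge\mathbb E\min_{t\in\mathbb R}[g(t)+t^2]-\frac{h^2}{12N^2}.$$
Let $N\to\infty$. ∎

*Proof of Proposition 3.* Choose vectors $a_i\in\mathbb R^n$ with $C_{ik}=\langle a_i,a_k\rangle$, and define
$$D_j=\min\{\|y\|^2:\ \langle a_i,y\rangle\equiv U_i \pmod 1\text{ for all }i\le j\}.$$
Then $D_0=0$, and $D_n$ is the minimum in the proposition.

Fix $j$, put $h=1/\|a_j\|$, and write $y=tha_j+y'$ with $y'\perp a_j$. For $v$ in the torus $(\mathbb R/\mathbb Z)^{j-1}$, let
$$F(v)=\min\{\|y'\|^2:\ y'\perp a_j,\ \langle a_i,y'\rangle\equiv v_i\text{ for all }i<j\}.$$
Since the $a_i$ are linearly independent, $F$ is finite and continuous. With $\omega_i=h\langle a_i,a_j\rangle$, the function $f(t)=F((U_i-t\omega_i)_{i<j})$ is bounded, stationary and independent of $U_j$. Moreover,
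$$D_{j-1}=\min_{t\in\mathbb R}[f(t)+t^2],\qquad D_j=\min_{t\in h(U_j+\mathbb Z)}[f(t)+t^2].$$
Lemma 1 gives $\mathbb ED_j\ge\mathbb ED_{j-1}+1/(12C_{jj})$. Summing over $j$ proves the inequality. For diagonal $C$ the coordinates separate and equality holds. ∎

Call a sequence of positive semidefinite $n\times n$ matrices $C$ *filling* if, for some $\gamma\to0$, the periodic set
$$\mathbb Z^n+\sqrt n\,(C^{1/2}\mathbb B+\gamma\mathbb B) \tag{3}$$
has density $e^{-o(n)}$.

**Lemma 2.** If $C$ is filling, then $\operatorname{tr}C\ge n/12-o(n)$. Also, $\det(C+\epsilon I)^{1/n}\ge1/(2\pi e)-o(1)$ for every fixed $\epsilon>0$.

*Proof.* Once $\gamma\le\epsilon$, Cauchy–Schwarz applied to support functions gives
$$C^{1/2}\mathbb B+\gamma\mathbb B\subset\sqrt{1+\gamma}\,(C+\epsilon I)^{1/2}\mathbb B.$$
The density of (3) is at most the volume of one translate, which proves the determinant bound.

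The function $D(u)=\min_z\|(C+\epsilon I)^{-1/2}(u-z)\|$ is $\epsilon^{-1/2}$-Lipschitz. A uniform $U\in[0,1]^n$ is a 1-Lipschitz image of a standard normal vector. Since $D(U)\le\sqrt{(1+\gamma)n}$ with probability $e^{-o(n)}$, concentration gives $\mathbb ED(U)^2\le n+o(n)$. Proposition 3 and Cauchy–Schwarz give
$$\mathbb ED(U)^2\ge\frac{n^2}{12(\operatorname{tr}C+\epsilon n)}.$$
As $\epsilon$ is arbitrary, the trace bound follows. ∎

### B. Encoding One Operand

Put $w=1+nq^2$. By (1),
$$w\ln\alpha=o(n),\qquad \ln(n/w)=L-O(\ln L). \tag{4}$$

The next two lemmas share the following setting. The vector $G$ is standard normal in $\mathbb R^m$, where $0\le n-m=O(w)$. The matrix $B$ is $m\times n$ and has rank $m$. The scale $S$ and mantissa vector $M$ are random and may depend on $G$ in any way. We assume that, for a fixed $\eta>0$ and some numbers $s>0$ and $r^2=O(nq^2)$,
$$\mathbb P[\|G-SBM\|\le r,\ S\le s]\ge\eta, \tag{5}$$
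$$\mathbb P[\|G-SBM\|\le r,\ S\ge s]\ge\eta. \tag{6}$$

Let $\beta_1\ge\dots\ge\beta_m$ be the singular values of $B$. After a rotation of $\mathbb R^m$, we have $(Bx)_l=\beta_l\langle v_l,x\rangle$ for an orthonormal basis $v_1,\dots,v_n$. Define the nondecreasing numbers $a_l=1/(\alpha s\beta_l)$.

**Lemma 3.** There is $m_0\le m$ with $n-m_0=O(w)$ such that, for $j=m_0-\lceil n/L\rceil$,
$$\sum_{l\le m_0}a_l^2\le4n,\qquad\sum_{l\le j}a_l^2\le(1+o(1))\frac n{2L}.$$

*Proof.* The distance from $G$ to $\alpha sB[-1,1]^n$ is 1-Lipschitz. By (5) it is at most $r$ with probability at least $\eta$, so its mean square is $O(r^2+1)=O(w)$. Let $Z\in[-1,1]^n$ be a measurable minimizer, and put $\zeta_l=\langle v_l,Z\rangle$. Then
$$\sum_{l\le m}\mathbb E(G_l-\zeta_l/a_l)^2=O(w),\qquad\sum_{l\le n}\mathbb E\zeta_l^2\le n.$$
Let $m_0$ count the terms of the first sum that are at most $1/4$. Then $n-m_0=O(w)$, and each such term has $a_l^2\le4\mathbb E\zeta_l^2$. Since the $a_l$ are nondecreasing, the first claim follows.

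Extend $G$ to a standard normal vector in $\mathbb R^n$. Put $\tilde a_l=a_l$ for $l\le m_0$ and $\tilde a_l=(\mathbb E\zeta_l^2)^{1/2}$ otherwise. Define $Ax=\sum_l\tilde a_lx_lv_l$ and $R_l=G_l-\zeta_l/\tilde a_l$, with $0/0=0$. Then
$$AG=Z+AR,\qquad\mathbb E\|R\|^2=O(w),\qquad\|A\|_F^2\le5n. \tag{7}$$

Let $A_0x=\sum_{l\le j}a_lx_lv_l$ and $d^2=\|A_0\|_F^2/n$. The first claim gives $\|A_0\|^2=a_j^2\le4L$. We may assume $d^2\ge1/(2L)$. Fix $0<\epsilon<1$. Restricted invertibility provides $J$ with $|J|\ge\lfloor\epsilon^2n/(8L^2)\rfloor$ such that
$$\|A^\top u\|\ge\|A_0^\top u\|\ge(1-\epsilon)d\|u\|\quad\text{for }u\text{ supported on }J. \tag{8}$$

Choose $k=\lceil wL^3\rceil$ disjoint subsets of $J$, each of size $\ell=\lfloor|J|/k\rfloor$. By (4), $\ln\ell\ge(1-o(1))L$. Let $\mathcal U$ consist of the vectors with one entry $\pm1$ in each subset and zeros elsewhere. The average of $\|A^\top u\|^2$ over $\mathcal U$ is at most $5n/\ell=O(kL^2)$. Thus the symmetric set
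$$\mathcal U_0=\{u\in\mathcal U:\|A^\top u\|^2\le5n/(\epsilon\ell)\}$$
contains a fraction at least $1-\epsilon$ of $\mathcal U$. By (7),
$$\mathbb E\max_{u\in\mathcal U_0}\langle u,AG\rangle\le k+O(L\sqrt{kw})=(1+o(1))k.$$

The maximizer of $\langle u,G\rangle$ over $\mathcal U$ is uniform and independent of the maximum. That maximum has mean $(1+o(1))k\sqrt{2\ln\ell}$, and the maximum over $\mathcal U_0$ is always nonnegative. Hence (8) and Sudakov–Fernique give
$$\mathbb E\max_{u\in\mathcal U_0}\langle u,AG\rangle\ge(1-\epsilon)d\,\mathbb E\max_{u\in\mathcal U_0}\langle u,G\rangle\ge(1-\epsilon)^2(1-o(1))\,dk\sqrt{2L}.$$
Compare the two estimates and let $\epsilon\to0$. ∎

**Lemma 4.** The matrix $C=\dfrac{\alpha^2r^2}{n}\displaystyle\sum_{l\le j}a_l^2v_lv_l^\top$ is filling.

*Proof.* Keep $A_0$ as above. Put $A_1x=\sum_{j<l\le m_0}a_lx_lv_l$ and $\bar A=A_0+A_1$, and let $\Pi$ project onto the span of the $v_l$ with $l>m_0$. Write $t=\alpha s/S$, and now let $R=G-SBM$. On the event in (6),
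$$M=t\bar A(G-R)+\Pi M,\qquad0<t\le\alpha,\qquad\|R\|\le r. \tag{9}$$
After discarding probability $o(1)$, we also have $\|G\|\le2\sqrt n$ and $\|\bar AG\|\le\sqrt{nL}$. Set
$$K=(\ln\alpha)^{1/8},\qquad i=\lceil n/K^4\rceil,\qquad t_0=K/a_i.$$

*Step 1: small $t$ is unlikely.* If $t\le t_0$, the projection of $M$ onto $v_1,\dots,v_i$ has norm at most $3K\sqrt n$. Also $\|M\|\le\alpha\sqrt n$. The unit cubes centered at such integer points lie in an ellipsoid with $i$ semiaxes $O(K\sqrt n)$ and $n-i$ semiaxes $O(\alpha\sqrt n)$. So there are at most $e^{O(n)}K^i\alpha^{n-i}$ such points.

For each of them, $G$ lies within distance $r$ of $\mathbb RBM$ with probability at most
$$\Big(\frac{er^2}{m-1}\Big)^{(m-1)/2}\le e^{O(n)}\big(\sqrt L/\alpha\big)^{m-1}.$$
By (4) and $L\le2\ln\alpha$, the logarithm of the union bound is at most $O(n\ln\ln\alpha)-n\sqrt{\ln\alpha}$, which tends to $-\infty$. Thus (9) and the two norm bounds hold with $t\in[t_0,\alpha]$ with probability at least $\eta/2$.

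*Step 2: fixing the scale and the low-rank part.* Rewrite (9) as
$$t\bar AG-(tA_1R-\Pi M)=M+tA_0R\in\mathbb Z^n+\sqrt n\,C^{1/2}\mathbb B. \tag{10}$$
Let $\delta=\sqrt{n/L}$. Rounding $t$ to a grid of spacing $1/L$ in $[t_0,\alpha]$ changes $t\bar AG$ by at most $\delta$. The grid has $e^{o(n)}$ points.

By comparison of volumes, an ellipsoid with semiaxes $c_l$ has a $\delta$-net of size at most $\prod_l(2+8c_l^2/\delta^2)^{1/2}$. The vector $tA_1R$ lies in $\alpha rA_1\mathbb B$. This ellipsoid has $\lceil n/L\rceil$ semiaxes, and their values $c_l^2/\delta^2$ average $O(L^3)$ by Lemma 3. By the arithmetic–geometric mean inequality, its net has size $e^{O(n\ln L/L)}$. The vector $\Pi M$ lies in a ball of radius $\alpha\sqrt n$ and dimension $O(w)$, whose net has size $e^{O(w\ln\alpha)}$.

Altogether there are $e^{o(n)}$ choices. Hence, for some deterministic $\hat t\ge t_0$ and $b\in\mathbb R^n$, the vector $\hat t\bar AG-b$ lies within $3\delta$ of the set in (10) with probability $e^{-o(n)}$.

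*Step 3: passing to the uniform distribution.* Add an independent centered normal vector $\xi$, with variance $K^2$ along the $v_l$ with $l\le i$ or $l>m_0$, and zero variance along the others. Since $\mathbb E\|\xi\|^2=o(n)$, the sum $\hat t\bar AG-b+\xi$ lies in (3), for some $\gamma\to0$, with probability $e^{-o(n)}$.

This sum is normal with covariance at least $K^2I$. By Poisson summation, its density modulo $\mathbb Z^n$ is at most
$$\Big(\sum_{z\in\mathbb Z}e^{-2\pi^2K^2z^2}\Big)^n=e^{o(n)}.$$
Therefore (3) has density $e^{-o(n)}$. ∎

### C. Lower Bounds

*Proof of the lower bound in Proposition 1.* Take any pair of encoders and let $V=\operatorname{var}[\Delta E]$. We may assume $V\le2V_0$. Put
$$F=SM,\quad F'=S'M',\quad H=\mathbb E[X'F'^\top],\quad H'=\mathbb E[XF^\top],\quad T=HH'^\top.$$
Write $F=H'^\top X+\xi$ and $F'=H^\top X'+\xi'$, so that $\mathbb E[\xi X^\top]=\mathbb E[\xi'X'^\top]=0$. Then
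$$-\Delta E=X'^\top(T-I)X+X'^\top H\xi+X^\top H'\xi'+\langle\xi,\xi'\rangle.$$
The four terms are pairwise orthogonal in $L^2$, and the first three are centered. Consequently,
$$V\ge\|T-I\|_F^2+\mathbb E\|HF-TX\|^2+\mathbb E\|H'F'-T^\top X'\|^2. \tag{11}$$

Fix $0<\eta<1/4$. The singular values $\tau_l$ of $T$ satisfy $\sum_l(\tau_l-1)^2\le\|T-I\|_F^2$. So all but $V/\eta^2=O(w)$ of them lie in $[1-\eta,1+\eta]$. Collect those in an $m\times m$ diagonal matrix $D$, and their left and right singular vectors in the columns of $P$ and $Q$. Define
$$G=Q^\top X,\quad B=D^{-1}P^\top H,\qquad G'=P^\top X',\quad B'=D^{-1}Q^\top H'.$$
Then $BB'^\top=D^{-1}$, so both matrices have rank $m$. Put $r^2=\mathbb E\|G-BF\|^2/(1-2\eta)$, and define $r'$ likewise. Since $BF-G=D^{-1}P^\top(HF-TX)$, and similarly for the second operand, (11) gives
$$V\ge(1-\eta)^2(1-2\eta)(r^2+r'^2). \tag{12}$$

By Markov's inequality, $\|G-BF\|\le r$ with probability at least $2\eta$. Let $s$ be the least median of $S$ conditional on this event. Then (5) and (6) hold. Lemmas 2–4 yield
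$$\frac n{12}-o(n)\le\operatorname{tr}C\le(1+o(1))\frac{r^2}{q^2}. \tag{13}$$
Thus $r^2\ge(1-o(1))V_0/2$, and the same holds for $r'^2$. Substitute into (12) and let $\eta\to0$. ∎

*Proof of the lower bound in Proposition 2.* Since $V_b\ge V_s$, only the bound $6\theta/(\pi e)$ remains. We keep the preceding notation, use primes for the second operand, and take $\eta<1-\theta/2$.

The min–max principle, applied to $BB'^\top=D^{-1}$, gives the standard product inequalities
$$\beta_l\beta'_{n+1-l}\le\frac1{1-\eta},\qquad\beta_l\beta'_{m+1-l}\ge\frac1{1+\eta}, \tag{14}$$
whenever the indices lie in $[1,m]$. The first says that $\alpha^2ss'a_la'_{n+1-l}\ge1-\eta$. Sum this over the $n-o(n)$ indices with $l\le j$ and $n+1-l\le j'$. Cauchy–Schwarz and Lemma 3 give $ss'\ge(1-\eta-o(1))q^2$.

The medians $s,s'$ are admissible scales, so $ss'\in\theta_nq^22^{\mathbb Z}$. By the choice of $\eta$, eventually
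$$ss'\ge\theta_nq^2. \tag{15}$$

The eigenvalues of $C$ are $x_l=r^2/(ns^2\beta_l^2)$ for $l\le j$, and $x_l=0$ otherwise. Pair $x_l$ with $x'_{m+1-l}$ for $l\le m$, and pair the remaining zeros with each other. By (14), the product in each pair is at most $((1+\eta)rr'/(nss'))^2$. Both traces are $O(n)$ by (13). Lemma 2 and the arithmetic–geometric mean inequality give, for $0<\epsilon<1$,
$$\frac1{(2\pi e)^2}-o(1)\le\big[\det(C+\epsilon I)\det(C'+\epsilon I)\big]^{1/n}\le\Big(\frac{(1+\eta)rr'}{nss'}\Big)^2+O(\epsilon).$$
Since $\epsilon$ is arbitrary, (15) implies
$$r^2+r'^2\ge2rr'\ge\frac{(1-o(1))\,n\theta q^2}{(1+\eta)\pi e}=\frac{1-o(1)}{1+\eta}\cdot\frac{6\theta}{\pi e}V_0.$$
Use (12) and let $\eta\to0$. ∎

### D. Constructions

*Proof of the upper bounds in Propositions 1 and 2.* We first allow unbounded mantissas. Let $c=\Theta(q)$ be a step, and use constant scales with product $c^2$. Split the coordinates into groups and apply one of two rules to each group.

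*Scalar rule.* Groups have size one, and $c\ge q$. Round $Z=X/c$ to the nearest integer $M$, and put $\tilde X=cM$. Treat $X'$ in the same way.

*$E_8$ rule.* Groups have size eight, and the at most seven leftover coordinates use the scalar rule. Take the signed adjacency matrix of the cube used in [17],
$$W=\mathsf x\otimes I\otimes I+\mathsf z\otimes\mathsf x\otimes I+\mathsf z\otimes\mathsf z\otimes\mathsf x,\qquad\mathsf x=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\mathsf z=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.$$
It is symmetric, has zero diagonal, and satisfies $W^2=3I$. Define
$$\Gamma_t=\exp(tW/\sqrt3)=(\cosh t)I+(\sinh t)W/\sqrt3,$$
and let $t_*>0$ satisfy $\cosh t_*=2$. The matrices $\Gamma_{\pm t_*}=2I\pm W$ are positive definite and integral, with even diagonal and determinant one. Both are therefore Gram matrices of $E_8$. A uniform point in the Voronoi cell of $E_8$ has covariance $g_8I$, where $g_8=929/12960$ [18].

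Fix $t\in[0,t_*]$ with $c^2\ge q^2\cosh t$. Put $Z=\Gamma_{t/2}X/c$ and $Z'=\Gamma_{-t/2}X'/c$. Choose integer vectors $M$ and $M'$ minimizing
$$(M-Z)^\top\Gamma_{-t_*}(M-Z)\quad\text{and}\quad(M'-Z')^\top\Gamma_{t_*}(M'-Z').$$
Set $\tilde X=c\Gamma_{-t/2}M$ and $\tilde X'=c\Gamma_{t/2}M'$.

*Rounding error.* Under both rules, $c^2\langle M,M'\rangle=\langle\tilde X,\tilde X'\rangle$. In one group, $M-Z$ is a bounded, periodic, almost everywhere continuous function of $Z$. As $c\to0$, the Riemann–Lebesgue lemma shows that the fractional part of $Z$ becomes uniform and independent of $X$. Hence $(\tilde X-X)/c$ becomes independent of $X$, and its mean square per coordinate tends to
$$\kappa=\tfrac1{12}\qquad\text{or}\qquad\kappa=\tfrac18g_8\operatorname{tr}(\Gamma_{-t}\Gamma_{t_*})=g_8\cosh(t_*-t),$$
respectively. The same holds for the second operand.

Up to sign, the error of a group is $\langle\tilde X-X,X'\rangle+\langle X,\tilde X'-X'\rangle+O(c^2)$. Its first two terms are asymptotically uncorrelated. The groups are independent, so the total variance is
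$$(2\kappa+o(1))nc^2=(12\kappa+o(1))\frac{c^2}{q^2}V_0. \tag{16}$$

*Bounding the mantissas.* Let $c_0$ be a constant bounding $\|M-Z\|_\infty$. Call a group overloaded if $\|Z\|_\infty>\alpha-c_0$. Each coordinate of $Z$ has variance at most $\alpha^2/(2L)$, so this event has probability $O(e^{-L}/\sqrt L)$. We modify both encoders as follows, and denote the resulting change in $\tilde X$ by $\chi$.

If $n\ge\alpha^2$, set the mantissas of each overloaded group to zero. The Gaussian tail estimate gives $\mathbb E\|\chi\|^2=O(\sqrt Le^{-L})=o(c^2)$ per group.

If $n<\alpha^2$, take the least $k\ge0$ for which no group of $Z/2^k$ is overloaded. Encode $Z/2^k$ and multiply the scale by $2^k$. Here $n=e^L$, and
$$\mathbb P[k>i]=O\big(nL^{-1/2}e^{-4^iL(1-c_0/\alpha)^2}\big),\qquad i\ge0,$$
so $\mathbb E[4^k\mathbf 1_{k\ge1}]=o(1)$. In each group $\|\chi\|=O(2^kc)\mathbf 1_{k\ge1}$, and again $\mathbb E\|\chi\|^2=o(c^2)$.

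All these maps commute almost everywhere with changing the sign of one group. The second moment matrices of $\tilde X$ and $\chi$ are therefore block diagonal, with blocks of norm $O(1)$ and $o(c^2)$, respectively. The change in the output is $\langle\chi,\tilde X'\rangle+\langle\tilde X,\chi'\rangle+\langle\chi,\chi'\rangle$, which has mean square $o(nc^2)$. Thus (16) holds for valid encoders.

For Proposition 1, use the scalar rule with $c=q$. For Proposition 2, take $c^2=\theta_nq^2$, which is a product of admissible scales. The scalar rule gives the ratio $\theta$. If $\theta>1$, use the $E_8$ rule and let $\cosh t\uparrow\theta$. This gives
$$12g_8\cosh t\,\cosh(t_*-t)=\frac{929}{1080}\,\theta\Big(2\theta-\sqrt{3(\theta^2-1)}\Big)\quad\text{at }\cosh t=\theta.$$
Finally, $\cosh t\,\cosh(t_*-t)\le\cosh t_*=2$, so this ratio is at most $929/540$. ∎

*Proof of Corollary 1.* By Proposition 1, it suffices to confirm the estimate of [8] for standard SBFP. Let $R=SM-X$, $v=\mathbb ER_1^2$, $u=\mathbb E[X_1R_1]$, and $Y=\|X\|_\infty$. Symmetry under signed permutations gives
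$$\operatorname{var}[\Delta E]=n(2v+2u^2+4uv+v^2).$$

The event $|X_1|=Y$ has probability $1/n$, is independent of $Y$, and gives $R_1=0$. Otherwise, given $Y=y$, the variable $X_1$ is standard normal truncated to $[-y,y]$. For $y\ge1$, its density and $x$ times its density have total variation $O(1)$. As functions of $X_1$, both $R_1$ and $R_1^2-y^2/(12\alpha^2)$ have period $y/\alpha$ and mean zero over a period. Integration by parts gives
$$\mathbb E[X_1R_1\mid y]=O(y^2/\alpha^2),\qquad\mathbb E[R_1^2\mid y]=\frac{y^2}{12\alpha^2}+O(y^3/\alpha^3).$$

The event $Y<1$ contributes $o(1/\alpha)$ to $u$ and $o(1/\alpha^2)$ to $v$. Since $\mathbb EY^k\sim(2\ln n)^{k/2}$ and $\ln n=o(\alpha^2)$, we get $v\sim\ln n/(6\alpha^2)$ and $u^2=o(v)$. The variance is therefore $(1+o(1))n\ln n/(3\alpha^2)$. ∎
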